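# Regret and the Minimal Sample Size for Sequential Forecast Method Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how quickly any sequential procedure with error probabilities at most $\beta$ can select a correct benchmark over a rival that learns from the data. We consider one-step forecasts, squared error, conditionally Gaussian observations with known variance, and hypotheses of conditional forecast dominance. A bound on the rival's expected regret is shown to imply a finite-sample lower bound on the sample size of every such procedure. When the rival adds a recursively estimated mean to the benchmark, a single mixture of e-variables attains the exponent in this bound for every moment that can be finite. With one superfluous parameter, equal weights and dominance in expected score, the smallest possible expected sample size is $\beta^{-24+o(1)}$ as $\beta\to0$. For fixed $\beta$, the best achievable bound on the probability of needing more than $n$ observations is $\exp\{-(1+o(1))(\log n)^2/(64\log\log\log n)\}$. If the weights increase linearly instead, every procedure has infinite expected sample size. These three conclusions also hold for binary outcomes under the Brier score, with a fair coin as the benchmark.

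## 1. Introduction

### 1.1 Motivation

A forecaster must often decide whether to keep a benchmark method Q or adopt a method P with additional estimated parameters. A random walk, for instance, may be compared with a random walk with estimated drift. If the benchmark is correct, it has the smaller conditional expected loss at every date. The practical question is how many dates are needed to establish this.

Frazier and Poskitt (2025) propose sequential scoring rule evaluation (SSRE) for choosing between two methods. SSRE accumulates score differences until they leave an interval. The authors allow recursively estimated parameters and unrestricted dependence. They state that the stopping time has a finite moment generating function near zero (their Corollary 1), and that both error probabilities can be held below a prescribed level (their Section 4.1).

We study how much of this can be achieved by *any* procedure. The obstacle is the rival's ability to learn. A good estimation method loses only a multiple of $\log n$ to the benchmark over $n$ dates, and it does so under many different laws. Our first result converts such a regret guarantee into a lower bound on the sample size $N$.

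Suppose that the errors are conditionally Gaussian with known variance, the score is squared error, and Q is correct. Let P estimate $k$ superfluous means on an expanding window. Over all procedures that choose between the two hypotheses of dominance in conditional expected score with error probabilities at most $\beta$, we prove that

$$
\inf \mathbb E[N^p]=\beta^{-8p/k-16p^2/k^2+o(1)},\qquad \beta\to0,
$$

for every $p>0$. We also find the exact exponent for polynomially weighted estimators and for the exponential-moment hypotheses of Frazier and Poskitt. Under the hypotheses of their Section 3.1, sufficiently high moments are infinite for every procedure that controls both errors. Their two conclusions therefore cannot be recovered together by changing the boundaries or the statistic.

### 1.2 Background

For independent and identically distributed data, the optimal sample size is asymptotic to $\log(1/\beta)$ divided by an information number. This goes back to Wald (1947). General composite versions are given by Agrawal, Ram and Ramdas (2026) and Degenne and Serré (2026). Lai (1981) and Tartakovsky (2024) treat dependent data whose log-likelihood ratios obey strong laws with suitable rates. In these results the information number under the true law determines the answer.

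Here that calculation suggests $N\approx\beta^{-8/k}$, and it misses the term $16p^2/k^2$. Slowly growing information is already known to damage the sequential probability ratio test for deterministic signals (Golubev and Khas'minskii, 1983; Tartakovsky, Nikiforov and Basseville, 2014). In our problem the information is random and is generated by the rival's estimation errors.

Anytime-valid forecast comparisons were developed by Henzi and Ziegel (2022) and Choe and Ramdas (2024). Durand and Wintenberger (2025) give power guarantees for particular betting tests, including cases where the regrets differ by order $\log n$. Coelho (2026) proves a lower bound for all tests comparing two fixed tail forecasts. Forré (2026) shows that growth-optimal e-variables need not have the best type II error exponent. We know of no earlier determination of the optimal moments or tail, over all procedures, for a recursively estimated rival.

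Our tools are classical. The lower bounds use Wald's change of measure, and the iterated-logarithm obstruction is related to that of Farrell (1964). The upper bounds use the mixture of Robbins and Siegmund (1970), so the new claim about that procedure is its optimality in this problem. The regret calculations follow Vovk (2001) and Azoury and Warmuth (2001). Related identities for recursive forecast errors appear in Wei (1992) and Hansen and Timmermann (2015). For the equally weighted mean, our comparison laws are versions of the elephant random walk, for which Bercu and Laulin (2021) study fixed-sample inference.

### 1.3 Organization of the Paper

Section 2 defines the hypotheses and the estimation methods. Section 3 gives lower bounds for arbitrary procedures, and Section 4 attains them for recursive means. Section 5 contains examples, including the binary case, and Section 6 concludes. Proofs not given in the text are in the Appendix.

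## 2. Preliminaries

### 2.1 Scoring Rules and Hypotheses

The filtration $(\mathscr B_t)$ is generated by outcomes $Y_t\in\mathbb R^k$ and any side information, such as regressors or randomisation. The conditional distribution of the side information, given what precedes it, is the same under all laws considered. Forecasts of $Y_t$ are $\mathscr B_{t-1}$-measurable.

Subtract the forecast of Q from the outcome and from both forecasts. Then Q forecasts $0$ and P forecasts some $m_t$. Let $\mathbb P$ be the class of laws under which

$$
Y_t\mid\mathscr B_{t-1}\sim N(\mu_t,I_k)
$$

for an arbitrary predictable sequence $\mu_t$. The score is $S(f,y)=|y-f|^2/2$, which is also the logarithmic score of $N(f,I_k)$ up to a constant. Put $D_t=S(0,Y_t)-S(m_t,Y_t)$ and

$$
A_n=\sum_{t\le n}m_t\cdot Y_t,\qquad V_n=\sum_{t\le n}|m_t|^2,\qquad \Delta_n=\sum_{t\le n}D_t=A_n-\tfrac12V_n .
$$

The SSRE statistic is $e^{\Delta_n}$, and $-\Delta_n$ is the regret of P relative to Q.

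Fix $c\in(0,1]$, write $\underline c=\min(c,1-c)$, and define

$$
\mathcal H_Q=\{\mathsf P\in\mathbb P: m_t\cdot\mu_t\le\underline c\,|m_t|^2\text{ for all }t\},\qquad
\mathcal H_P=\{\mathsf P\in\mathbb P: m_t\cdot\mu_t\ge c\,|m_t|^2\text{ for all }t\}.
$$

Since $\log\mathbb E[e^{\omega D_t}\mid\mathscr B_{t-1}]=\omega\{m_t\cdot\mu_t-(1-\omega)|m_t|^2/2\}$, this covers three formulations.

1. If $c=1/2$, the hypotheses are $\mathbb E[D_t\mid\mathscr B_{t-1}]\le0$ and $\mathbb E[D_t\mid\mathscr B_{t-1}]\ge0$. This is dominance in expected score.
2. If $c=(1-\omega)/2$ with $0<\omega<1$, they are $\mathbb E[e^{\omega D_t}\mid\mathscr B_{t-1}]\le1$ and $\mathbb E[e^{\omega D_t}\mid\mathscr B_{t-1}]\ge1$. These are the hypotheses in Section 3.1 of Frazier and Poskitt, for the score $\omega S$.
3. If $c=(1+\omega)/2$ with $0<\omega\le1$, they say that $e^{\omega\Delta_n}$, respectively $e^{-\omega\Delta_n}$, is a supermartingale. This pair leaves an indifference zone and yields the maximal inequalities in their Lemma 3.

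A *procedure* is a stopping time $N\le\infty$ together with a $\mathscr B_N$-measurable selection on $\{N<\infty\}$. It is *$\beta$-valid* if it selects P with probability at most $\beta$ under every law in $\mathcal H_Q$, and selects Q with probability at most $\beta$ under every law in $\mathcal H_P$. Throughout, $0<\beta<1/2$ and

$$
d(\beta)=(1-2\beta)\log\frac{1-\beta}{\beta}.
$$

Let $\mathsf P_a$ be the law with $\mu_t=am_t$, and let $\mathbb E_a$ denote its expectation. The benchmark is correct under $\mathsf P_0$. On $\mathscr B_n$,

$$
\log\frac{d\mathsf P_a}{d\mathsf P_0}=aA_n-\tfrac12a^2V_n. \tag{1}
$$

For a bounded stopping time $\tau$, the chain rule gives the relative entropy on $\mathscr B_\tau$ as

$$
\mathrm{KL}_\tau(\mathsf P_a,\mathsf P_{a'})=\tfrac12(a-a')^2\,\mathbb E_aV_\tau. \tag{2}
$$

### 2.2 Parameter Estimation

Let $b\ge1/2$, and let $r$ be nonnegative and nondecreasing, with $r(n)\to r(\infty)=\infty$. We say that P satisfies the *regret condition* if

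$$
(b-a)\,\mathbb E_aV_\tau\le\mathbb E_a\,r(\tau)\quad\text{for all }0\le a<\tfrac12\text{ and all bounded stopping times }\tau. \tag{3}
$$

For $b=1/2$, the left side is the expected regret $\mathbb E_a[-\Delta_\tau]$.

Our main example is the *recursive mean*

$$
m_{t+1}=m_t+\frac{g}{s_t}(Y_t-m_t),\qquad s_t=t+g+R, \tag{4}
$$

where $g\ge1$, $R>0$ and $m_1$ are fixed. For $g=1$, this is the expanding-window mean following a training sample of size $R+1$ with mean $m_1$. Larger $g$ discounts old observations, and $g=2$ gives linearly increasing weights.

A second example has a scalar outcome and predictable regressors $x_t\in\mathbb R^q$ with $|x_t|\le1$. The *Vovk–Azoury–Warmuth forecast* is the version of ridge regression given by

$$
m_t=x_t'M_t^{-1}\sum_{j<t}x_jY_j,\qquad M_t=\frac Rq I_q+\sum_{j\le t}x_jx_j'. \tag{5}
$$

**Lemma 1.** *Method (4) satisfies (3) with*

$$
b=1-\frac1{2g},\qquad r(n)=\frac{gk}2\log\Big(1+\frac nR\Big)+J,\qquad J=\frac{(R+2g)|m_1|^2}{2g}.
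$$

*Method (5) satisfies (3) with $b=1/2$ and $r(n)=(q/2)\log(1+n/R)$.*

## 3. Sequential Selection and Termination

### 3.1 A Lower Bound on the Sample Size

For $\lambda>0$, put $\kappa=c^2-2\lambda(b-c)$ and

$$
\Gamma(\lambda)=\frac{\lambda(\lambda+2b)}{\kappa}=\frac{(c+\lambda)^2}{\kappa}-1\quad\text{if }\kappa>0,\qquad \Gamma(\lambda)=\infty\quad\text{if }\kappa\le0 .
$$

**Theorem 1.** *Suppose that P satisfies (3), with $b=1/2$ if $c>1/2$. Then every $\beta$-valid procedure satisfies, for all $\lambda>0$,*

$$
\mathbb E_0\,e^{\lambda r(N)}\ge e^{\Gamma(\lambda)d(\beta)}\qquad\text{and}\qquad \mathbb E_0\,r(N)\ge\frac{2b}{c^2}\,d(\beta).
$$

*Proof.* Suppose that $\Lambda=\log\mathbb E_0e^{\lambda r(N)}$ is finite. Take $a\in[0,\underline c]$ such that $a<c$ and

$$
u(a)=\lambda(b-a)-a^2/2>0 .
$$

Then $a<1/2$ and $\mathsf P_a\in\mathcal H_Q$. Let $\tau=N\wedge n$. Change of measure, Jensen's inequality and two applications of (3) give

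$$
\Lambda\ge\lambda\,\mathbb E_ar(\tau)-\tfrac12a^2\,\mathbb E_aV_\tau\ge\frac{u(a)}{b-a}\,\mathbb E_ar(\tau)\ge u(a)\,\mathbb E_aV_\tau. \tag{6}
$$

Letting $n\to\infty$ shows that $\mathsf P_a(N<\infty)=1$.

Let $F_n\in\mathscr B_\tau$ be the event that Q is selected by time $n$. By validity, $\lim_n\mathsf P_a(F_n)\ge1-\beta$ and $\mathsf P_c(F_n)\le\beta$. The relative entropy between Bernoulli laws with means $1-\beta$ and $\beta$ is $d(\beta)$. The data processing inequality and (2) therefore give

$$
\tfrac12(c-a)^2\lim_n\mathbb E_aV_{N\wedge n}\ge d(\beta). \tag{7}
$$

With $\theta=c-a$, (6) and (7) yield

$$
\frac{\Lambda}{d(\beta)}\ge\frac{2u(a)}{\theta^2}=-1+\frac{2(c+\lambda)}{\theta}-\frac{\kappa}{\theta^2}. \tag{8}
$$

If $\kappa>0$, choose $\theta=\kappa/(c+\lambda)$, so that $a=\lambda(2b-c)/(c+\lambda)$. This $a$ lies in $[0,c)$, and it is at most $1-c$ when $c>1/2$. The right side of (8) equals $\Gamma(\lambda)>0$, which also verifies that $u(a)>0$.

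If $\kappa\le0$, then $b>c$, so $c\le1/2$. All small $\theta>0$ are then admissible. The right side of (8) tends to infinity as $\theta\downarrow0$, contradicting $\Lambda<\infty$.

For the second assertion we may assume $\mathbb E_0r(N)<\infty$. Then $\mathsf P_0(N<\infty)=1$, so (7) holds with $a=0$. Combine it with (3). ∎

**Corollary 1.** *Let P be the recursive mean, with $g=1$ if $c>1/2$. For $p>0$, define*

$$
\gamma_p=\frac{2p\{2p+(2g-1)k\}}{k\,[\,g^2c^2k-2p\{2g(1-c)-1\}\,]}
$$

*when the denominator is positive, and $\gamma_p=\infty$ otherwise. Every $\beta$-valid procedure satisfies*

$$
\mathbb E_0(1+N/R)^p\ge\exp\{\gamma_p\,d(\beta)-2pJ/(gk)\}.
$$

*The same bound holds for method (5), with $g=1$, $J=0$ and $k$ replaced by $q$.*

*Proof.* Apply Lemma 1 and Theorem 1 with $\lambda=2p/(gk)$, for which $\Gamma(\lambda)=\gamma_p$. ∎

In formulation 2 with $g=1$, every valid procedure thus has $\mathbb E_0N^p=\infty$ whenever

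$$
p\ge\frac{k(1-\omega)^2}{8\omega}.
$$

Here $\mathsf P_0\in\mathcal H_Q$, and if $m_1\ne0$ then each $\Delta_n$ has support $\mathbb R$. The nondegeneracy conditions of Frazier and Poskitt therefore hold, but no procedure has both error control and finite moments of all orders.

### 3.2 A Lower Bound on the Tail

When $b=c=1/2$, Theorem 1 does not force any moment to be infinite. Regret nevertheless limits how light the tail can be. Define the increasing function $\psi(x)=x^2/\log\log(x\vee e^e)$ for $x\ge0$.

**Theorem 2.** *Let $c=1/2$. Suppose that, $\mathsf P_{1/2}$-almost surely, $\sup_t|m_t|<\infty$ and $\limsup_n(-\Delta_n)/r(n)\le1$. Then every $\beta$-valid procedure satisfies*

$$
\mathbb E_0\exp\{\rho\,\psi(r(N))\}=\infty\qquad\text{for all }\rho>1/16 .
$$

*In particular, if $r(n)=O(\sqrt n)$, then $\mathbb E_0e^{sN}=\infty$ for every $s>0$.*

*Proof.* Under $\mathsf P_{1/2}$, the increment $D_t$ is conditionally $N(0,|m_t|^2)$. Interpolating with independent Brownian bridges and changing time gives $\Delta_n=B(V_n)$ for a Brownian motion $B$ on an enlarged space. By (1), the log-likelihood ratio against $\mathsf P_0$ is $\ell_n=\Delta_n/2+V_n/8$. We claim that

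$$
\liminf_n\frac{\ell_n}{\psi(r(n))}\le\frac1{16}\qquad\mathsf P_{1/2}\text{-almost surely}. \tag{9}
$$

If $V_\infty<\infty$, then $\ell_n$ is bounded and (9) holds. Otherwise $V_n\to\infty$ with bounded gaps. The oscillation of $B$ over an interval of bounded length near $v$ is almost surely $o(\sqrt v)$. Hence the law of the iterated logarithm gives a subsequence along which

$$
-\Delta_n\sim(2V_n\log\log V_n)^{1/2}.
$$

Along it, $2V_n\log\log V_n\le(1+o(1))r(n)^2$. Separating the cases $V_n\le r(n)$ and $V_n>r(n)$ gives $V_n\le(1+o(1))\psi(r(n))/2$. Also $\ell_n\le V_n/8$ eventually on this subsequence, which proves (9).

Put $\phi(n)=\rho\,\psi(r(n))$ and $\sigma_j=\inf\{n:\ell_n\le\phi(n)-j\}$. By (9), each $\sigma_j$ is finite $\mathsf P_{1/2}$-almost surely. Since $\mathsf P_{1/2}$ belongs to both hypotheses, $\mathsf P_{1/2}(N=\infty)\ge1-2\beta$. Therefore

$$
\mathbb E_0e^{\phi(N)}\ge\mathbb E_0[e^{\phi(\sigma_j)};\sigma_j<N]=\mathbb E_{1/2}[e^{\phi(\sigma_j)-\ell_{\sigma_j}};\sigma_j<N]\ge e^j(1-2\beta).
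$$

Let $j\to\infty$. The last assertion follows because $r(n)=O(\sqrt n)$ implies $\psi(r(n))=o(n)$. ∎

## 4. Attaining the Bounds with e-variables

### 4.1 A Mixture over Learning Rates

Let $\nu$ be the probability measure on $(0,1]$ with

$$
\nu((0,\theta])=\frac1{1+\log(1+\log(1/\theta))}.
$$

Write $Z_n=cV_n-A_n$ and

$$
\mathcal E^Q_n=\int e^{\theta Z_n-\theta^2V_n/2}\,\nu(d\theta),\qquad
\mathcal E^P_n=\int e^{\theta(A_n-\underline cV_n)-\theta^2V_n/2}\,\nu(d\theta).
$$

Let $N_*$ be the first time that either statistic reaches $1/\beta$. Select Q if $\mathcal E^Q_{N_*}\ge1/\beta$, and P otherwise. The procedure uses only the forecasts, the outcomes, $c$ and $\beta$.

Put $L=\log(1/\beta)$ and $K(\theta,\epsilon)=-\log\nu([(1-\epsilon)\theta,\theta])$. From the density of $\nu$, for fixed $\epsilon\in(0,1)$,

$$
K(\theta,\epsilon)\sim\log\log(1/\theta)\qquad\text{as }\theta\downarrow0. \tag{10}
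$$

**Lemma 2.** *The procedure $N_*$ is $\beta$-valid. For $0<\theta\le1$, $0<\epsilon<1$ and $t<N_*$,*

$$
(1-\epsilon)\theta Z_t-\tfrac12\theta^2V_t\le L+K(\theta,\epsilon). \tag{11}
$$

*For $a,\theta,v>0$ with $a/2+\theta<c$,*

$$
\mathsf P_0(N_*>n,\ V_n>v)\le\exp\Big\{\frac{2a}{\theta}\big(L+K(\theta,\tfrac12)\big)-a\Big(c-\frac a2-\theta\Big)v\Big\}. \tag{12}
$$

*Proof.* For every $w\in\mathbb R^k$,

$$
\mathbb E[e^{w\cdot(Y_t-\mu_t)}\mid\mathscr B_{t-1}]\le e^{|w|^2/2}. \tag{13}
$$

Thus $\mathcal E^Q$ is a nonnegative supermartingale under $\mathcal H_P$, and $\mathcal E^P$ is one under $\mathcal H_Q$. Both start at one, so Ville's inequality gives validity.

Inequality (11) is trivial if $Z_t<0$. Otherwise it follows from $\mathcal E^Q_t<1/\beta$ by restricting the integral to $[(1-\epsilon)\theta,\theta]$.

Taking $\epsilon=1/2$ in (11) shows that, on $\{N_*>n\}$,

$$
aA_n-\tfrac12a^2V_n=a(c-\tfrac a2)V_n-aZ_n\ge a(c-\tfrac a2-\theta)V_n-\frac{2a}\theta\big(L+K(\theta,\tfrac12)\big).
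$$

The exponential of the left side has $\mathsf P_0$-expectation at most one. Markov's inequality gives (12). ∎

The next lemma is a counterpart of the regret condition in the opposite direction. Put $G_t=bV_t-A_t$, with $b=1-1/(2g)$.

**Lemma 3.** *Let P be the recursive mean, let $0<\epsilon<1/4$, and write $T=\log n$. For all large $n$, outside an event of $\mathsf P_0$-probability at most $\exp\{-n^\epsilon/(32k)\}$,*

$$
V_n>\tfrac12\epsilon^2T^2\qquad\text{or}\qquad\max_{t\le n}G_t\ge(1-4\epsilon)\frac{gk}2T .
$$

### 4.2 Optimal Moments and Tail

**Theorem 3.** *Let P be the recursive mean, with $g=1$ if $c>1/2$, and let $p>0$. If $\gamma_p=\infty$, every $\beta$-valid procedure has $\mathbb E_0N^p=\infty$. If $\gamma_p<\infty$, then $\mathbb E_0N_*^p<\infty$ for every $\beta$, and as $\beta\to0$,*

$$
\inf_{\beta\text{-valid}}\mathbb E_0N^p=\beta^{-\gamma_p+o(1)},\qquad \mathbb E_0N_*^p=\beta^{-\gamma_p+o(1)} .
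$$

*Proof.* The lower bounds follow from Corollary 1, since $d(\beta)\sim L$.

Suppose $\gamma_p<\infty$ and fix $\gamma>\gamma_p$. By continuity, choose $p'>p$ with $\gamma_{p'}<\gamma$, and set

$$
\lambda=\frac{2p'}{gk},\qquad\theta=\frac{c+\lambda}{1+\gamma}.
$$

Then $\Gamma(\lambda)<\gamma$, so $0<\theta<\kappa/(c+\lambda)\le c\le1$. We have the identity

$$
\lambda G_t-\gamma\{(1-\epsilon)\theta Z_t-\tfrac12\theta^2V_t\}=a_\epsilon A_t-h_\epsilon V_t, \tag{14}
$$

where

$$
a_\epsilon=(1-\epsilon)\gamma\theta-\lambda,\qquad h_\epsilon=(1-\epsilon)\gamma\theta c-\tfrac12\gamma\theta^2-\lambda b .
$$

At $\epsilon=0$,

$$
2h_0-a_0^2=\frac{\gamma}{1+\gamma}(c+\lambda)^2-\lambda(\lambda+2b)
=(c+\lambda)^2\Big\{\frac\gamma{1+\gamma}-\frac{\Gamma(\lambda)}{1+\Gamma(\lambda)}\Big\}>0 .
$$

Fix $\epsilon\in(0,1/4)$ so small that $h_\epsilon\ge a_\epsilon^2/2$ and $p''=(1-4\epsilon)p'>p$. Below, $C$ and $\delta$ denote positive constants that do not depend on $n$ or $\beta$.

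Split $\{N_*>n\}$ according to Lemma 3. For the first alternative, apply (12) with $c/2$ in place of $\theta$ and with $a=\min(c/2,\gamma c/4)$. This bounds its probability by $C\beta^{-\gamma}e^{-\delta T^2}$.

Under the second alternative, (11) and (14) show that some $t\le n$ satisfies

$$
a_\epsilon A_t-\tfrac12a_\epsilon^2V_t\ge p''T-\gamma\{L+K(\theta,\epsilon)\}.
$$

By Ville's inequality, this has probability at most $C\beta^{-\gamma}n^{-p''}$.

Adding the exceptional event gives $\mathsf P_0(N_*>n)\le C\beta^{-\gamma}n^{-p''}$ for all $n$ beyond a threshold independent of $\beta$. Since $p''>p$, summation gives $\mathbb E_0N_*^p\le C\beta^{-\gamma}$. Finally, let $\gamma\downarrow\gamma_p$. ∎

For $g=k=p=1$ and $c=1/2$, the optimal choice in Theorem 1 is $a=2/5$. Informally, Q is still better under $\mathsf P_{2/5}$, but establishing this takes about $\beta^{-40}$ observations. Data from $\mathsf P_0$ imitate that law for so long with probability about $\beta^{16}$. The product is $\beta^{-24}$.

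To apply Theorem 2 to the recursive mean we need one more lemma.

**Lemma 4.** *For the recursive mean, $\sup_{0\le a\le1/2}\mathbb E_a|m_t|^4=O(t^{-2}\log^2t)$. If $g=1$, then $\mathsf P_{1/2}$-almost surely $m_t\to0$ and $\limsup_n(-\Delta_n)/\log n\le k/2$.*

**Theorem 4.** *Let P be the recursive mean with $g=1$, let $c=1/2$, and fix $\beta$. Every $\beta$-valid procedure satisfies*

$$
\limsup_{n\to\infty}\frac{\log\log\log n}{(\log n)^2}\,\log\mathsf P_0(N>n)\ge-\frac{k^2}{64},
$$

*and equality holds for $N_*$.*

*Proof.* Write $T=\log n$ and $H(n)=T^2/\log\log T$. By Lemma 4, Theorem 2 applies with $r(n)=(k/2)\log(1+n)$, for which $\psi(r(n))\sim k^2H(n)/4$. Note that $H(n+1)\sim H(n)$ and that $e^{-\delta H(n)}$ is summable for every $\delta>0$. If the displayed inequality failed, then $\mathbb E_0e^{\rho\psi(r(N))}$ would be finite for some $\rho>1/16$, contradicting Theorem 2.

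For $N_*$, fix $0<\eta<1$ and $0<\epsilon<\eta/10$, and put

$$
v=(1-\eta)k^2H(n)/8,\qquad\theta_n=kT/(2v).
$$

For large $n$, we have $v\le\epsilon^2T^2/2$ and $\theta_n\le1$. Here $G_t=Z_t$. If $V_n\le v$, then outside the exceptional event of Lemma 3 some $t\le n$ satisfies

$$
(1-\epsilon)\theta_nZ_t-\tfrac12\theta_n^2V_t\ge\frac{k^2T^2}{8v}\{2(1-\epsilon)(1-4\epsilon)-1\}\ge\frac{1-10\epsilon}{1-\eta}\log\log T .
$$

By (10), $L+K(\theta_n,\epsilon)\sim\log\log T$. For large $n$, (11) therefore forces $N_*\le n$.

For the event $V_n>v$, apply (12) with $a=1/2$ and a fixed $\theta\in(0,1/4)$. Together these bounds give

$$
\mathsf P_0(N_*>n)\le e^{-n^\epsilon/(32k)}+C_{\theta,\beta}\,e^{-(1/8-\theta/2)v}.
$$

Take logarithms, divide by $H(n)$ and let $n\to\infty$. Then let $\theta,\eta\downarrow0$. ∎

## 5. Examples

### 5.1 Example 1: Random Walk versus Estimated Drift

Let $Y_t$ be the increments of a scalar series. Method Q is the random walk, and P estimates a drift by (4) with $R=1$ and $m_1=0$. Table 1 evaluates Corollary 1. Its exponents are exact by Theorem 3.

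**Table 1.** Optimal exponents, and lower bounds for every valid procedure at $\beta=0.05$.

| Hypotheses | $g$ | Exponent $\gamma_1$ | Lower bound on $1+\mathbb E_0N$ |
|---|---|---|---|
| Formulation 3, $\omega=1$ | 1 | $2$ | $200$ |
| Formulation 3, $\omega=1/2$ | 1 | $96/25$ | $2.6\times10^4$ |
| Formulation 3, $\omega=1/4$ | 1 | $128/19$ | $5.6\times10^7$ |
| Formulation 1 | 1 | $24$ | $4\times10^{27}$ |
| Formulation 1 | 2 | $\infty$ | $\infty$ |
| Formulation 2, $\omega=1/4$ | 1 | $\infty$ | $\infty$ |

Rare long runs drive the mean, but the geometric mean is also large. In the fourth row, the second part of Theorem 1 gives $\mathbb E_0\log(1+N)\ge8d(\beta)$. The geometric mean of $1+N$ therefore exceeds $1.6\times10^9$.

### 5.2 Example 2: A Fair Coin versus Laplace's Rule

Now let $Y_t\in\{-1,1\}$ with arbitrary conditional means $\mu_t$, so that no distributional assumption remains. Method Q gives probability $1/2$ to $\{Y_t=1\}$, and P gives it probability $(1+m_t)/2$. The score $S$ is twice the Brier score. Define the hypotheses and $N_*$ as before, with $c=1/2$, and define $\mathsf P_a$ by $\mu_t=am_t$ for $0\le a\le1/2$.

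**Proposition 1.** *In this setting, Theorems 3 and 4 hold with $k=1$ and $c=1/2$ for the recursive mean with $|m_1|\le1$.*

The choice $g=R=1$, $m_1=0$ is Laplace's rule of succession. When the coin is fair, the best valid comparison with that rule takes $\beta^{-24+o(1)}$ tosses on average.

### 5.3 Example 3: The Growth-Optimal Test

Return to the Gaussian setting with $g=1$ and $c=1/2$. A forecaster who knew the true law might test $\mathcal H_P$ using the likelihood ratio $d\mathsf P_0/d\mathsf P_{1/2}$. This is the Gaussian analogue of the growth-optimal e-variable of Henzi and Ziegel (2022).

**Proposition 2.** *In this setting, let $\beta\le1/3$. A $\beta$-valid procedure that selects Q only when this likelihood ratio is at least $1/\beta$ has $\mathbb E_0N^p=\infty$ for all $p>9k/32$.*

*Proof.* The square root of the ratio is $\exp(-A_n/4+V_n/16)$, which is a $\mathsf P_{3/8}$-martingale. Since $\mathsf P_{3/8}\in\mathcal H_Q$, Ville's inequality and validity give

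$$
\mathsf P_{3/8}(N<\infty)\le\sqrt\beta+\beta<1 .
$$

For $\lambda=2p/k>9/16$ we have $u(3/8)>0$. If $\mathbb E_0N^p$ were finite, Lemma 1 and (6) would give $\mathsf P_{3/8}(N<\infty)=1$. ∎

For $k\le3$, this test therefore has infinite expected sample size under the law for which it is tuned. In contrast, $N_*$ has moments of all orders under that law.

## 6. Conclusion

Under squared error with conditionally Gaussian observations, a rival's regret guarantee limits how quickly any valid procedure can select a correct benchmark. For recursive means we have determined which moments of the sample size can be finite, and their optimal exponents. For equal weights and dominance in expected score we have also determined the optimal tail.

The lower bounds use laws whose conditional means depend on past data. Such laws belong to the conditional dominance hypotheses, but the bounds need not apply to procedures that claim validity over a smaller class. For regression we have proved only the lower bound. Matching it, and allowing estimation error in the benchmark or longer forecast horizons, remain open.

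## Appendix: Proofs

**Proof of Lemma 1.** For (4), put $\Phi_t=(s_t+g)|m_{t+1}|^2$ and $\alpha=g(1-a)$, and abbreviate $s=s_t$. Then

$$
\mathbb E_a[|m_{t+1}|^2\mid\mathscr B_{t-1}]=(1-\alpha/s)^2|m_t|^2+kg^2/s^2 .
$$

Since $0<\alpha\le g\le s$,

$$
(s+g)(1-\alpha/s)^2-(s+g-1)=1-2\alpha+\frac\alpha s\Big(\alpha-2g+\frac{g\alpha}s\Big)\le1-2\alpha=-2g(b-a).
$$

Also $(s+g)/s^2\le1/(s-g)=1/(t+R)$. Hence

$$
\mathbb E_a[\Phi_t-\Phi_{t-1}\mid\mathscr B_{t-1}]\le-2g(b-a)|m_t|^2+\frac{kg^2}{t+R}.
$$

Sum up to $\tau$, and use $\Phi_\tau\ge0$, $\Phi_0=2gJ$ and $\sum_{t\le n}(t+R)^{-1}\le\log(1+n/R)$.

For (5), put $z_t=\sum_{j\le t}x_jY_j$, $\Phi_t=z_t'M_t^{-1}z_t$ and $l_t=x_t'M_t^{-1}x_t\in[0,1)$. The Sherman–Morrison formula gives

$$
\Phi_t-\Phi_{t-1}=2m_tY_t+l_tY_t^2-\frac{m_t^2}{1-l_t}.
$$

Since $(1-l_t)^{-1}\ge1+a^2l_t$, the conditional $\mathsf P_a$-expectation of this increment is at most $l_t-(1-2a)m_t^2$. Moreover, $l_t\le-\log(1-l_t)=\log(\det M_t/\det M_{t-1})$. The arithmetic–geometric mean inequality for the eigenvalues of $M_n$ then gives $\sum_{t\le n}l_t\le q\log(1+n/R)$. Sum up to $\tau$ and use $\Phi_\tau\ge0=\Phi_0$.

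In both cases all terms are integrable, because $|m_t|$ is at most a deterministic multiple of $1+\sum_{j<t}|Y_j|$. ∎

**Proof of Lemma 3.** Put $W_t=s_t|m_{t+1}|^2$, $\xi_t=|Y_t-m_t|^2$ and $U_n=\sum_{t\le n}\xi_t/s_t$. Squaring (4) gives

$$
W_t-W_{t-1}=(1-2g)|m_t|^2+2g\,m_t\cdot Y_t+g^2\xi_t/s_t ,
$$

and therefore

$$
G_t=\frac g2U_t-\frac{W_t-W_0}{2g}. \tag{15}
$$

For $y\ge0$ we have $\mathbb E_0[e^{-y\xi_t}\mid\mathscr B_{t-1}]\le(1+2y)^{-k/2}$, and hence

$$
\mathbb E_0[e^{-y\xi_t}\mid\mathscr B_{t-1}]\le e^{-ky+8ky^2}. \tag{16}
$$

Let $I=\{t:n^\epsilon<t\le n^{1-\epsilon}\}$. Since $s_t\ge t+1$, we have $\sum_{t\in I}s_t^{-2}\le n^{-\epsilon}$. Iterating (16) and applying Markov's inequality gives

$$
\mathsf P_0\Big(\sum_{t\in I}\frac{k-\xi_t}{s_t}\ge1\Big)\le\inf_{y>0}e^{-y+8ky^2n^{-\epsilon}}=e^{-n^\epsilon/(32k)} .
$$

Also $\sum_{t\in I}s_t^{-1}=(1-2\epsilon)T+O(1)$. Outside this event, for large $n$, it follows that $U_t\ge(1-3\epsilon)kT$ for all $t\ge n^{1-\epsilon}$.

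Now suppose $V_n\le\epsilon^2T^2/2$. For large $n$,

$$
V_n\ge\sum_{n^{1-\epsilon}\le t<n}\frac{W_t}{s_t}\qquad\text{and}\qquad\sum_{n^{1-\epsilon}\le t<n}\frac1{s_t}\ge\frac{\epsilon T}2 .
$$

Some $t$ in this range therefore has $W_t\le\epsilon T$. At that time (15) gives $G_t\ge(1-4\epsilon)gkT/2$. ∎

**Proof of Lemma 4.** Under $\mathsf P_a$,

$$
m_{t+1}=(1-\alpha/s_t)m_t+g\varepsilon_t/s_t ,
$$

where $\alpha=g(1-a)\in[1/2,g]$ and the $\varepsilon_t=Y_t-am_t$ are martingale differences with uniformly bounded fourth moments. Furthermore,

$$
0\le\prod_{i=j+1}^t(1-\alpha/s_i)\le(s_{j+1}/s_{t+1})^{1/2}.
$$

Solving the recursion and applying the Burkholder and Minkowski inequalities gives, uniformly in $a$,

$$
(\mathbb E_a|m_{t+1}|^4)^{1/2}\le\frac C{s_{t+1}}\Big(1+\sum_{j\le t}\frac{s_{j+1}}{s_j^2}\Big)=O\Big(\frac{\log t}t\Big).
$$

In particular, $\sum_t|m_t|^4<\infty$ and $m_t\to0$ almost surely.

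Now take $g=1$ and $a=1/2$. The conditional mean of $\xi_t$ tends to $k$ almost surely, and $\sup_t\mathbb E_{1/2}\xi_t^2<\infty$. The martingale $\sum_t(\xi_t-\mathbb E_{1/2}[\xi_t\mid\mathscr B_{t-1}])/s_t$ is thus bounded in $L^2$ and converges. It follows that $U_n/\log n\to k$ almost surely. By (15), $-\Delta_n=G_n\le(U_n+W_0)/2$. ∎

**Proof of Proposition 1.** The recursion keeps $|m_t|\le1$. The upper bounds use the distribution of $Y_t$ only through (13) and (16). Inequality (13) is now Hoeffding's lemma. Inequality (16) follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$, since $\xi_t\le4$ and $\mathbb E_0[\xi_t\mid\mathscr B_{t-1}]\ge1$. Lemma 1 still holds for (4), because the conditional variance is at most one. The proof of Lemma 4 is unchanged.

For the moment lower bound, the relative entropy between laws on $\{-1,1\}$ with means $x$ and $y$ is

$$
\int_y^x\frac{x-z}{1-z^2}\,dz\le\frac{(x-y)^2}{2\{1-\max(x^2,y^2)\}}.
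$$

Also $m^2/(1-m^2/4)\le m^2+m^4/3$ for $|m|\le1$. Hence, for $a,a'\in[0,1/2]$,

$$
\mathrm{KL}_\tau(\mathsf P_a,\mathsf P_{a'})\le\tfrac12(a-a')^2\,\mathbb E_a\widetilde V_\tau,\qquad\widetilde V_n=V_n+\tfrac13\sum_{t\le n}m_t^4 .
$$

By Lemmas 1 and 4, $\widetilde V$ satisfies (3) once a constant is added to $r$. The proof of Theorem 1 uses only upper bounds on relative entropy, so it applies to $\widetilde V$. This gives Corollary 1 with a larger constant $J$, and hence the lower bounds of Theorem 3.

For the tail lower bound, let $g=1$ and work under $\mathsf P_{1/2}$. Lemma 4 gives $\sum_t|m_t|^3<\infty$ almost surely, so that

$$
\ell_n=\sum_{t\le n}\log(1+m_tY_t/2)=\Delta_n/2+V_n/8+O(1)\qquad\text{almost surely}.
$$

The martingale $\Delta_n$ has uniformly bounded increments and predictable variation $\langle\Delta\rangle_n=V_n-\sum_{t\le n}m_t^4/4=V_n+O(1)$. Such a martingale converges almost surely on $\{\langle\Delta\rangle_\infty<\infty\}$. On the complement it satisfies

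$$
\liminf_n\frac{\Delta_n}{(2\langle\Delta\rangle_n\log\log\langle\Delta\rangle_n)^{1/2}}=-1
$$

almost surely (Stout, 1970; Freedman, 1975). These facts replace the Brownian embedding in the proof of (9). The remaining steps in the proofs of Theorems 2 and 4 are unchanged. ∎
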